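\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fb}{\overline F}
\newcommand{\Rb}{\overline R}

\begin{document}
\title{\bf Critical quorum and information disclosure in a constant retrial queue with multiple vacations, $N$-policy and heterogeneous customers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $N$-policy server returns from vacation only after $N$ customers have agreed to wait. We determine how large this quorum can be when customers have private rewards with a finite mean, see the state of the server, and learn about the orbit only what a planner tells them. Let $C$ be the waiting cost, and let $N\to\infty$ with $NC$ fixed. We find the sharp critical value of $NC$ over all randomized, history-dependent disclosure policies. Below it, some policy has an equilibrium whose mean vacation period is $O(N)$. Above it, that mean is at least exponential in $N$ in every equilibrium of every policy, and infinite if rewards are bounded. The critical value is expressed through the least area under a convex majorant of a demand curve. It is at most twice its counterpart under full disclosure, and the factor two is sharp. The proof rests on a conservation law for announced delays at finite $N$. We also treat social welfare, assuming a light-load condition, a smooth log-concave reward density, and an orbit that is visible while the server works. The best equilibrium welfare is then asymptotically attained by showing the orbit length until the quorum is close, and saying only that it is close until it is reached.
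\end{abstract}

\section{Introduction}\label{sec:1}

Customers who are free to balk respond to what they know about a queue, so information is a means of controlling it. Naor \cite{Naor} analyzed the observable $M/M/1$ queue, and Edelson and Hildebrand \cite{EH} the unobservable one. Since then, a few fixed levels of information have been compared in many models; see Hassin and Haviv \cite{HH} and Hassin \cite{Hassin}. Guo and Zipkin \cite{GZ} showed that, with heterogeneous customers, such comparisons depend on the shape of the distribution of types.

Under the $N$-policy, information can decide whether the system operates at all. The first customer of a vacation period must wait for $N-1$ others. Each of them joins only if his own expected wait is acceptable, and each refusal lengthens the wait of those ahead of him. A planner who wants to save on start-ups therefore needs to know how large a quorum can be assembled, and what customers should be told while it forms.

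Guo and Hassin studied observable and unobservable $N$-policy queues with homogeneous \cite{GH1} and heterogeneous \cite{GH2} customers, and Guo and Li \cite{GL} treated two partially observable cases. Economou and Kanta \cite{EK} analyzed balking in the constant retrial queue, and Wang, Zhang and Huang \cite{WZH} added the $N$-policy. Our starting point is Wang, Liu and Zhao \cite{WLZ}, who added multiple vacations. Their observable analysis takes reactivation for granted and omits the sojourn times of the first $N-1$ customers. Their experiments suggest that low demand fails to activate the server and that hiding the system helps when demand is small. They leave open the almost observable case, in which only the state of the server is seen.

Optimization over signaling rules in queues has been studied by Lingenbrink and Iyer \cite{LI}, Anunrojwong, Iyer and Manshadi \cite{AIM}, Heydaribeni and Anastasopoulos \cite{HA}, and Che and Tercieux \cite{CT}. In those models the server does not wait for a quorum. With a quorum, the policy determines both the distribution of the state and the delay in each state, since that delay depends on what later arrivals are told. To our knowledge, no earlier work determines which quorums can be sustained by arbitrary disclosure to customers with private rewards.

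This paper answers that question for large $N$ in the model of \cite{WLZ}, with the server state visible and any reward distribution of finite mean. The answer is easiest to state when service and search take negligible time. Let $\lambda$ be the arrival rate and $\Fb$ the tail of the reward distribution. The critical value of $NC$ is then
\begin{itemize}
\item the area under $\lambda\Fb$, if the orbit length is shown;
\item twice the largest rectangle under $\lambda\Fb$, if it is hidden;
\item the least area under a convex majorant of $\lambda\Fb$, under the best disclosure policy.
\end{itemize}
Theorems \ref{t:ob}, \ref{t:ao} and \ref{t:main} give the exact forms for all service and search rates. Disclosure can at most double the quorum of the observable system. In light load it gains nothing exactly when a demand curve is convex on the relevant range (Corollary \ref{c:two}). In light load, with a smooth log-concave density and the orbit visible while the server works, a single cutoff asymptotically maximizes welfare (Theorem \ref{t:welfare}). As usual in information design, the positive results assert that a good equilibrium exists. An equilibrium in which everyone balks may exist as well.

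Three ideas come from elsewhere. Convex majorants are the dual variables of static persuasion in Kolotilin \cite{K} and Dworczak and Martini \cite{DM}. Cutoff rules are optimal for static objectives with one inflection point by Kolotilin, Mylovanov and Zapechelnyuk \cite{KMZ}. Our inequalities have the form of Queyranne's scheduling polyhedron \cite{Q}. What is new is that the equilibria of the queue obey these inequalities under every dynamic policy, and that the resulting bounds are attained.

Section \ref{sec:2} describes the model, and Section \ref{sec:3} treats the two classical information levels. Section \ref{sec:4} contains the results for arbitrary disclosure. Section \ref{sec:5} gives examples, and Section \ref{sec:6} concludes.

\section{Model description}\label{sec:2}

Customers arrive in a Poisson process of rate $\lambda$ at a server with exponential service rate $\mu$. An arrival who finds the server idle is always served at once. Any other arrival either balks or irrevocably joins a first-come, first-served orbit. An idle server searches for the head of the orbit at rate $\theta$, and a new arrival interrupts the search. When the system empties, the server takes exponential vacations of rate $\xi$ until it finds at least $N$ customers in the orbit at the end of one. It then becomes idle. We call this sequence of vacations a \emph{vacation period} and denote its length by $D$.

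Starting from the idle state, clearing one orbit customer takes a geometric number of rounds with mean $(\lambda+\theta)/\theta$. Each round has mean $1/(\lambda+\theta)+1/\mu$. Hence, as in \cite{EK,WLZ}, the $k$th orbit customer has mean remaining sojourn time $kb$, where
\[
b=\frac{\lambda+\theta+\mu}{\mu\theta}.
\]
This does not depend on who joins behind him, so the vacation period can be studied on its own. By \emph{light load} we mean $\lambda b<1$. This is assumed only where stated.

Each customer pays $C$ per unit of sojourn time and receives a private reward $R>0$ from service. Rewards are independent and identically distributed, with $\E R<\infty$ and essential supremum $\Rb\le\infty$. Put
\begin{equation}\label{e:h}
\Fb(x)=\mathbb P(R\ge x),\qquad t(x)=\frac1{\lambda\Fb(x)},\qquad
h(x)=\frac1{(t(x)-b)^+}=\frac{\lambda\Fb(x)}{(1-\lambda b\Fb(x))^+}.
\end{equation}
Thus $t(x)$ is the mean time between joinings when the expected waiting cost is $x$. The \emph{demand curve} $h$ is nonincreasing, with values in $[0,\infty]$.

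Every arrival sees the state of the server. During a vacation period he also receives a message $s$ from a countable set, and he observes nothing else. A \emph{policy} is a publicly known rule that chooses the message from the entire past of the period and the planner's own randomization. That randomization can also represent stationary memory of earlier periods. The planner knows neither the reward of the arrival nor the future.

Let $q_s$ be the probability of joining after message $s$. We call the outcome \emph{active} if $\E D<\infty$. In that case let $K\ge N$ be the number who join in the period, so that $\E K\le N+\lambda/\xi$. Let $s_k$ and $W_k$ be the message and sojourn time of the $k$th of them. By Bayes' rule, a customer who hears $s$ and joins expects the sojourn time
\begin{equation}\label{e:bayes}
w_s=\frac{\E\sum_{k\le K}\mathbf 1\{s_k=s\}W_k}{\E\sum_{k\le K}\mathbf 1\{s_k=s\}}.
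\end{equation}
A message is \emph{in use} if this denominator is positive. In an \emph{equilibrium}, every customer responds optimally to his message. For messages in use, this means joining if $R>Cw_s$ and balking if $R<Cw_s$. Consequently,
\begin{equation}\label{e:eq}
t_s:=\frac1{\lambda q_s}\ \ge\ t(Cw_s).
\end{equation}
Put $z_s=t_s-b$ and $c=Nb+1/\xi$. We write $w_k,t_k,z_k$ for the values at the message $s_k$.

\begin{lemma}\label{l:soj}
Consider any policy and joining probabilities with $\E D<\infty$. Let $\mathcal F_k$ be the history up to the $k$th joining. Then, on $\{k\le K\}$,
\begin{equation}\label{e:soj}
\E[W_k\mid\mathcal F_k]\ge c+\E\Big[\sum_{k<j\le N}z_j\Bigm|\mathcal F_k\Big].
\end{equation}
Moreover,
\begin{equation}\label{e:time}
\E\sum_{k\le N}t_k\le \E D-\frac1\xi,\qquad \E\sum_{N<k\le K}t_k\le\frac1\xi .
\end{equation}
If every message sent before the $N$th joining has $q_s>0$, equality holds in \eqref{e:soj} for $k\le N$ and in the first part of \eqref{e:time}.
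\end{lemma}

\begin{proof}
Give an arrival who hears $s$ the weight $t_s$ if he joins and $0$ otherwise. Given the past and his message, this weight has mean $1/\lambda$ if $q_s>0$, and mean $0$ otherwise. So the conditional mean of the total weight between two stopping times is at most the conditional mean of the time between them, with equality if all messages sent in between have $q_s>0$.

The period ends an exponential time of mean $1/\xi$ after the $N$th joining. This gives \eqref{e:time}. The $k$th customer waits for the $N$th joining, if it has not occurred, and then for a further mean time $1/\xi+kb$. This gives \eqref{e:soj}.
\end{proof}

Throughout, $n=NC$. Limits are taken as $N\to\infty$ with $C=n/N$, while $n$, the four rates and the reward distribution stay fixed. A class of policies has \emph{critical quorum} $n_0$ if the following hold.
\begin{enumerate}
\item[(a)] If $n<n_0$, then for all large $N$ some policy in the class has an equilibrium with $\E D=O(N)$.
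\item[(b)] If $n>n_0$, there is $\gamma>0$ such that, for all large $N$, every active equilibrium of every policy in the class has $\E D\ge e^{\gamma N}$. If also $\Rb<\infty$, there is no active equilibrium for large $N$.
\end{enumerate}

For $a>0$ define
\[
I(a)=\int_a^\infty h(x)\,dx,\qquad
A(a)=\inf\Big\{\int_a^\infty p(x)\,dx:\ p \text{ is convex and } p\ge h \text{ on }(a,\infty)\Big\},
\]
where $p$ is real-valued and $\inf\emptyset=\infty$. Both functions are nonincreasing. Set
\begin{gather*}
n_{ob}=\sup\{n:n\le I(nb)\},\qquad n_{ao}=\sup_{x>0}\frac{2x}{t(x)+b},\\
n_{cv}=\sup\{n:n\le A(nb)\},\qquad n^*=\max\{n_{ao},n_{cv}\}.
\end{gather*}
Since $0<\E R<\infty$, the number $n_{ob}$ is positive and finite. By Corollary \ref{c:two}, so is $n^*$.

\section{The observable and almost observable cases}\label{sec:3}

In the observable case, the message is the orbit length. By Lemma \ref{l:soj}, an active equilibrium satisfies
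\begin{equation}\label{e:rec}
w_N=c,\qquad w_{k-1}=w_k+z_k\quad(2\le k\le N).
\end{equation}
Conversely, this recursion with $z_k=t(Cw_k)-b$ defines an active equilibrium whenever $z_1,\dots,z_N$ are finite. A customer in position $k>N$ simply compares $R$ with $C(1/\xi+kb)$.

\begin{theorem}\label{t:ob}
For the observable constant retrial queue with multiple vacations and the $N$-policy, the critical quorum is $n_{ob}$.
\end{theorem}

\begin{proof}
Let $n<n'<n_{ob}$. Since $I(n'b)\ge n'$, there is $X\in(n'b,\Rb)$ with $\int_{n'b}^Xh>n$. Run \eqref{e:rec} with $z_k=t(x_k)-b$, where $x_k=Cw_k$. For large $N$ we have $x_N\le n'b$. An upward step has length $x_{k-1}-x_k=C/h(x_k)$, so
\begin{equation}\label{e:step}
\int_{x_k}^{x_{k-1}}h\le C .
\end{equation}
If the recursion passed $X$, fewer than $N$ upward steps would cover $[n'b,X]$, giving $\int_{n'b}^Xh\le n$. Hence all $x_k\le X$, and $\E D\le Nt(X)+1/\xi$.

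Now let $n>n_{ob}$, and take an active equilibrium. Since $I(nb)<n$, the function $h$ is finite on $(nb,\infty)$. Backward induction then gives $w_k\ge c$ and $z_k>0$. Put $y_k=w_k-Nb$, and choose $\delta>0$ with $(1+\delta)I(nb)<n$. If $z_k\le\delta y_k$, then
\[
h\Big(nb+\frac{Cy}{1+\delta}\Big)\ge h(Cw_k)\ge \frac1{z_k}\qquad\text{for } y\in(y_k,y_k+z_k).
\]
These intervals are disjoint. Integration in $y$ shows that there are at most $(1+\delta)NI(nb)/n$ such indices. So a fixed positive fraction of the steps multiply $y_k$ by more than $1+\delta$. As $y_N=1/\xi$, we get $\E D\ge y_1\ge e^{\gamma N}$ for some $\gamma>0$ and all large $N$. If $\Rb<\infty$, this contradicts $y_1\le \Rb/C=O(N)$.
\end{proof}

In the almost observable case, all arrivals in a vacation period receive the same message.

\begin{theorem}\label{t:ao}
For the almost observable queue, the critical quorum is $n_{ao}$. If $n>n_{ao}$, there is no active equilibrium for large $N$, even when rewards are unbounded.
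\end{theorem}

\begin{proof}
Let $q>0$ be the joining probability, $T=1/(\lambda q)$ and $\alpha=\lambda q/\xi$. The variable $K-N$ is geometric on $\{0,1,\dots\}$ with mean $\alpha$. So \eqref{e:bayes} gives
\[
w(q)=\frac1\xi+\frac{\frac12N(N-1)T+\frac12N(N+1)b+\alpha(N+1+\alpha)b}{N+\alpha}.
\]
Thus $Cw(q)=(1+O(1/N))\,n(T+b)/2$, uniformly in $q\in(0,1]$. In equilibrium, \eqref{e:eq} gives $2Cw(q)/(T+b)\le n_{ao}$. This is impossible if $n>n_{ao}$ and $N$ is large.

If $n<n_{ao}$, choose $x$ with $n(t(x)+b)/2<x$, and put $q_0=\Fb(x)>0$. For large $N$ we have $q_0\le\Fb(Cw(q_0))$. Since $\Fb$ is upper semicontinuous, there is a largest $q\in[q_0,1]$ with $q\le\Fb(Cw(q))$. It also satisfies $q\ge\mathbb P(R>Cw(q))$: this is trivial if $q=1$, and otherwise follows by approaching $q$ from above. Hence $q$ is an equilibrium, and $\E D\le Nt(x)+1/\xi$.
\end{proof}

\section{The case of arbitrary disclosure}\label{sec:4}

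\subsection{Equilibrium}

By \eqref{e:soj}, each of the first $N$ customers adds $z_k$ to the delay of everyone ahead of him. Read backward in time, they resemble jobs on one machine with processing times $z_k$. This leads to the following conservation law and its near converse.

\begin{theorem}\label{t:law}
Let $N$ and $C$ be arbitrary.
\begin{enumerate}
\item[(i)] Take an active equilibrium of any policy in which $z_s>0$ for all messages in use. Choose numbers $0<\zeta_s\le z_s$. For every nonnegative convex function $p$ on $(Nb,\infty)$ that is integrable at infinity,
\begin{equation}\label{e:law}
\E\sum_{k\le K}\zeta_k\,p\Big(w_k+\frac{\zeta_k}2\Big)\le\int_c^\infty p+\frac{p(c)}\xi\le\int_{Nb}^\infty p .
\end{equation}
\item[(ii)] Let $v_1,\dots,v_N>0$ satisfy $\zeta_i:=t(Cv_i)-b\in(0,\infty)$ and
\begin{equation}\label{e:conv}
\sum_{i=1}^N\zeta_i\Big(u-v_i-\frac{\zeta_i}2\Big)^+\le\frac{((u-c)^+)^2}2\qquad\text{for all }u .
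\end{equation}
Then some policy has an equilibrium in which the first $N$ customers to join hear the messages $1,\dots,N$ in a random order, and message $i$ has expected sojourn time at most $v_i$. In this equilibrium, $\E D\le1/\xi+\sum_it(Cv_i)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The function $p$ is nonincreasing, which gives the second inequality. Also $p(y)=\int(u-y)^+\,dp'(u)$, so it suffices to prove the first inequality for $p(y)=(u-y)^+$. By \eqref{e:bayes} and \eqref{e:soj}, all $w_s\ge c$, so we may assume $u>c$.

Let $S$ be the random set of $k\le K$ with $w_k+\zeta_k/2<u$, and put $Y=\sum_{k\in S,\,k\le N}\zeta_k$. The weight $\zeta_k\mathbf 1\{k\in S\}$ is a bounded function of the message $s_k$. By \eqref{e:bayes}, we may replace $w_k$ by $W_k$ in the expectation of a sum with these weights. Then \eqref{e:soj} gives
\[
\E\sum_{k\in S}\zeta_k\Big(w_k+\frac{\zeta_k}2-c\Big)
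\ge\E\sum_{k\in S,\,k\le N}\zeta_k\Big(\frac{\zeta_k}2+\sum_{j\in S,\,k<j\le N}\zeta_j\Big)=\frac{\E Y^2}2 .
\]
By \eqref{e:time}, $\E\sum_{k\in S}\zeta_k\le\E Y+1/\xi$. Therefore
\[
\E\sum_{k\in S}\zeta_k\Big(u-w_k-\frac{\zeta_k}2\Big)
\le\E\Big[(u-c)Y-\frac{Y^2}2\Big]+\frac{u-c}\xi\le\frac{(u-c)^2}2+\frac{u-c}\xi ,
\]
as required.

(ii) For $S\subseteq\{1,\dots,N\}$ write $\zeta(S)=\sum_{i\in S}\zeta_i$. Taking $u=c+\zeta(S)$ in \eqref{e:conv} yields
\begin{equation}\label{e:poly}
\sum_{i\in S}\zeta_i\Big(v_i+\frac{\zeta_i}2-c\Big)\ge\frac{\zeta(S)^2}2 .
\end{equation}
For an ordering $\sigma$ of the messages, put $y_i(\sigma)=c+\sum_{j\text{ after }i}\zeta_j$. With $y(\sigma)$ in place of $v$, \eqref{e:poly} is an equality whenever $S$ is a final segment of $\sigma$.

Given $\beta\in[0,\infty)^N$, let $\sigma$ order the messages by increasing $\beta_i/\zeta_i$. Then $\beta$ is a nonnegative combination of the vectors $(\zeta_i\mathbf 1\{i\in S\})_i$ over final segments $S$. Hence $\beta\cdot y(\sigma)\le\beta\cdot v$. By the separating hyperplane theorem, there is a random ordering with $\E y(\sigma)\le v$ in every coordinate.

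The planner draws this ordering at the start of each vacation period. He sends its $k$th message while the orbit holds $k-1<N$ customers, and afterwards he discloses the orbit length. Suppose that customers who hear $j$ join when $R\ge Cv'_j$, where $0\le v'\le v$. Each message is heard by exactly one joining customer per period. By Lemma \ref{l:soj}, the expected sojourn time after message $i$ is therefore
\[
\Gamma_i(v')=c+\E\sum_{j\text{ after }i}\big(t(Cv'_j)-b\big).
\]
The map $\Gamma$ is nondecreasing and nonnegative, and $\Gamma(v)\le v$. Tarski's theorem gives a fixed point in $\prod_i[0,v_i]$. This is the required equilibrium, and Lemma \ref{l:soj} gives the bound on $\E D$.
\end{proof}

\subsection{The critical quorum}

We first relate inequalities of the form \eqref{e:conv} to areas. For a nonincreasing function $\chi\ge0$ on $(a,\infty)$, let $A[\chi]$ be the infimum of $\int_a^\infty p$ over convex $p\ge\chi$. This functional is monotone, positively homogeneous and subadditive, and $A[h]=A(a)$.

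\begin{lemma}\label{l:area}
(i) We have $\int_a^\infty\chi\le A[\chi]\le2\int_a^\infty\chi$, and $A[\chi]\ge2(x-a)\chi(x)$ for $x>a$.

(ii) Let $\chi$ be bounded and integrable, and let $n<A[\chi]$. Then there are finitely many $x_i>a$ and $\ell_i\ge0$ such that
\begin{equation}\label{e:primal}
\sum_i\ell_i\chi(x_i)>n,\qquad \sum_i\ell_i(u-x_i)^+\le\frac{((u-a)^+)^2}2\quad\text{for all }u .
\end{equation}
\end{lemma}

\begin{proof}
(i) The first inequality is clear. For the second, assume that $\chi$ is integrable, and let $d(r)$ be the length of the interval $\{\chi>r\}$. Its indicator lies below the convex function $(2-(x-a)/d(r))^+$, whose area is $2d(r)$. Integrate over those $r>0$ with $d(r)>0$. The last claim follows from Jensen's inequality on $(a,2x-a)$.

(ii) Fix $\delta>0$ and an integer $i_0$, and put $x_i=a+\delta(1+\delta)^i$ for $0\le i\le i_0$. Maximize $\sum_i\ell_i\chi(x_i)$ over $\ell\ge0$, subject to
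\[
\frac{\ell(S)^2}2\le\sum_{i\in S}\ell_i(x_i-a)\qquad\text{for all nonempty }S .
\]
Taking $S=\{i:x_i<u\}$ shows that every feasible $\ell$ satisfies the second part of \eqref{e:primal}. The feasible set is compact and convex, and small positive vectors are strictly feasible. So a maximizer has Karush--Kuhn--Tucker multipliers $\pi_S\ge0$, supported on the tight constraints, such that
\[
\chi(x_i)\le\sum_{S\ni i}\pi_S\big(a+\ell(S)-x_i\big),\qquad\text{with equality if }\ell_i>0 .
\]
Multiplying by $\ell_i$ and summing shows that the maximum is $V=\sum_S\pi_S\ell(S)^2/2$. The convex nonincreasing function $p(x)=\sum_S\pi_S(a+\ell(S)-x)^+$ has area $V$ and satisfies $p(x_i)\ge\chi(x_i)$. By monotonicity,
\[
\chi(x)\le p\Big(a+\frac{x-a}{1+\delta}\Big)+\chi(x)\mathbf 1\{x<x_0\}+\min\{\chi(x),\chi(x_{i_0})\}.
\]
Part (i) now gives
\[
A[\chi]\le(1+\delta)V+2\delta\sup\chi+2\int_a^\infty\min\{\chi,\chi(x_{i_0})\}.
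\]
For small $\delta$ and then large $i_0$, this forces $V>n$.
\end{proof}

\begin{theorem}\label{t:main}
For the constant retrial queue with multiple vacations, the $N$-policy and a visible server state, the class of all disclosure policies has critical quorum $n^*$. Moreover, for every $N$ and $C$ with $n=NC>n^*$, every active equilibrium of every policy satisfies
\begin{equation}\label{e:exp}
\E D\ \ge\ \frac1\xi\exp\bigg\{2N\Big(1-\sqrt{A(nb)/n}\Big)^2-1\bigg\}.
\end{equation}
\end{theorem}

\begin{proof}
In Steps 1 and 2, let $n>n^*$, so that $n>n_{ao}$ and $A(nb)<n$. Fix an active equilibrium.

\emph{Step 1: every message in use has $z_s>0$.} By \eqref{e:eq} and the definition of $n_{ao}$,
\begin{equation}\label{e:fast}
w_s<N(t_s+b)/2=N(b+z_s/2).
\end{equation}
Put $\nu_s=(-z_s)^+$. Use \eqref{e:bayes}, \eqref{e:soj} and the inequality $\sum_{k<j\le N}\nu_k\nu_j\le\frac N2\sum_{k\le N}\nu_k^2$ to obtain
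\[
\E\sum_{k\le K}\nu_kw_k\ge\E\Big[c\sum_{k\le K}\nu_k-\sum_{k<j\le N}\nu_k\nu_j\Big]\ge\E\sum_{k\le K}\nu_kN(b-\nu_k/2).
\]
This contradicts \eqref{e:fast} unless all $\nu_s$ vanish. Hence all $z_s\ge0$, and so all $w_s\ge c>Nb$. Now \eqref{e:fast} gives $z_s>0$.

\emph{Step 2: counting the first $N$ customers.} Fix $\delta>0$, and put
\[
\zeta_s=\min\{z_s,\,2\delta(w_s-Nb)\},\qquad y_s=w_s-Nb+\zeta_s/2\le(1+\delta)(w_s-Nb).
\]
Call $k\le N$ \emph{regular} if $\zeta_k=z_k$. Let $p$ be an integrable convex majorant of $h$ on $(nb,\infty)$, and set
\[
p_1(w)=p\Big(nb+\frac{C(w-Nb)}{1+\delta}\Big).
\]
For a regular index, $\zeta_kp_1(w_k+\zeta_k/2)\ge z_kh(Cw_k)\ge1$. Apply \eqref{e:law} and take the infimum over $p$. The mean number of regular indices is at most $(1+\delta)A(nb)/C$.

Every other index has $\zeta_k/y_k=2\delta/(1+\delta)$. Take any $U\ge1/\xi+\E\sum_{k\le N}\zeta_k$, and apply \eqref{e:law} to
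\[
p_2(w)=\Big(\frac1{w-Nb}-\frac1U\Big)^+,\qquad\text{for which}\quad\int_c^\infty p_2+\frac{p_2(c)}\xi=\log(\xi U).
\]
This gives $\E\sum_{k\le N}\zeta_k/y_k\le1+\log(\xi U)$. Adding the two counts,
\begin{equation}\label{e:count}
N\le(1+\delta)N\frac{A(nb)}n+\Big(1+\frac1\delta\Big)\frac{1+\log(\xi U)}2 .
\end{equation}
By \eqref{e:time}, we may take $U=\E D$ for every $\delta$. Taking the infimum over $\delta$ gives
\[
\sqrt N\le\sqrt{NA(nb)/n}+\sqrt{(1+\log(\xi\E D))/2},
\]
which is \eqref{e:exp}. If $\Rb<\infty$, all messages in use have $w_s\le\Rb/C$. We may then take $U=1/\xi+2\delta N\Rb/C=O(N^2)$. With $\delta$ fixed so that $(1+\delta)A(nb)<n$, inequality \eqref{e:count} fails for large $N$. This proves property (b).

\emph{Step 3: attainment.} Let $n<n^*$. If $n<n_{ao}$, Theorem \ref{t:ao} applies. Otherwise choose $n'$ with $n_{ao}\le n<n'<n_{cv}$, and put $a=n'b$. Then $A(a)>n$. Also $t(a)+b\ge2a/n_{ao}>2b$, so $h$ is bounded and integrable on $(a,\infty)$.

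Take $x_i$ and $\ell_i$ from Lemma \ref{l:area}(ii) with $\chi=h$, and discard the indices with $h(x_i)=0$. For large $N$ there are integers $0\le N_i\le\ell_ih(x_i)/C$ with sum $N$, and $c\le a/C$. Form the list $v$ by repeating $x_i/C$ exactly $N_i$ times. The left side of \eqref{e:conv} is then at most
\[
\frac1{C^2}\sum_i\ell_i(Cu-x_i)^+\le\frac{((u-a/C)^+)^2}2\le\frac{((u-c)^+)^2}2 .
\]
Theorem \ref{t:law}(ii) gives an equilibrium with $\E D\le1/\xi+N\max_it(x_i)$. This proves property (a).
\end{proof}

Steps 1 and 2 use no incentive condition for customers who stay out. So \eqref{e:exp} also holds for a planner who may refuse entry during vacations.

\begin{corollary}\label{c:two}
We have $n_{ob}\le n^*\le2n_{ob}$, and the constant $2$ cannot be reduced. If $\lambda b<1$, then $n^*=n_{cv}$, and $n^*=n_{ob}$ if and only if $h$ is convex on $(n_{ob}b,\infty)$. In particular, $n^*=n_{ob}$ if $\lambda b<1$ and $R$ has a nonincreasing density on $(0,\infty)$.
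\end{corollary}

\begin{proof}
Since $I\le A$, we have $n_{ob}\le n_{cv}$. If $n\le A(nb)$, Lemma \ref{l:area}(i) gives $n/2\le I(nb)\le I(nb/2)$. So $n_{cv}\le2n_{ob}$.

Let $n<n_{ao}$, and choose $x>n(t(x)+b)/2$. If $t(x)>b$, then $n<2(x-nb)h(x)\le A(nb)$, so $n\le n_{cv}$. If $t(x)\le b$, then $h=\infty$ on $(nb/2,x)$, so $n\le2n_{ob}$. Thus $n^*\le2n_{ob}$. When $\lambda b<1$ the second case cannot occur, and $n^*=n_{cv}$.

For a constant reward $R$ and $\lambda b<1$, we have $I(a)=\lambda(R-a)^+/(1-\lambda b)$ and $A=2I$. Hence $n_{ob}=\lambda R$ and $n^*=2\lambda R/(1+\lambda b)$. Their ratio tends to $2$ as $\lambda b\to0$.

Now let $\lambda b<1$ and $a_0=n_{ob}b$. If $h$ is convex on $(a_0,\infty)$, then $A=I$ there, so $n_{cv}=n_{ob}$. Suppose instead that $h$ exceeds one of its chords in $(a_0,\infty)$. The excess is upper semicontinuous, so it has a leftmost maximizer $x$. For small $r>0$,
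\[
\eta:=2rh(x)-\int_{x-r}^{x+r}h>0 .
\]
Jensen's inequality gives $A(a)\ge I(a)+\eta$ for $a<x-r$. Since $I$ is continuous and $I(a_0)=n_{ob}$, it follows that $n_{cv}>n_{ob}$. Finally, $h$ is an increasing convex function of $\Fb$, so it is convex whenever $\Fb$ is.
\end{proof}

\subsection{Social optimization}

In this subsection, the orbit length is disclosed whenever the server is not on vacation. The social welfare of an active equilibrium is the expected net benefit of all customers in a cycle, divided by the expected cycle length. A cycle consists of a vacation period and the following working period.

A \emph{cutoff policy} has one parameter $B\in\{0,\dots,N\}$. During a vacation period, it sends one common message when the orbit length lies in $\{N-B,\dots,N-1\}$, and discloses the orbit length otherwise. It needs neither memory nor randomization. The choice $B=0$ is full disclosure.

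\begin{theorem}\label{t:welfare}
Let $\lambda b<1$ and $n<n^*$, and let the orbit be visible during working periods. Suppose that $R$ has a density $f$ that is positive, twice continuously differentiable and log-concave on $(0,\Rb)$. Then cutoff policies have active equilibria for all large $N$. The supremum of social welfare over all policies and active equilibria exceeds the supremum over cutoff policies by $o(1)$. If $f$ is nonincreasing on $(nb,\Rb)$, the same holds with full disclosure in place of cutoff policies.
\end{theorem}

\begin{proof}
Put $a=nb$. By Corollary \ref{c:two}, $n<A(a)$, and so $a<\Rb$. On $(0,\Rb)$ define
\[
\psi(x)=\int_x^\infty\Fb,\qquad m=\psi/\Fb,\qquad r=f/\Fb,\qquad z=t-b=1/h .
\]
Log-concavity makes $r$ nondecreasing \cite{BB}. Hence $-f'/f\le r$, $mr\le1$ and $m'=mr-1\le0$.

Fix a price of time $g>0$, and put $\varphi=m-gt$. Then $\varphi'<0$, and $\varphi(x)\to-\infty$ as $x\uparrow\Rb$. Let $V_g$ be the expected net benefit of the customers who join in a vacation period, minus $g\E D$. Write $x_k=Cw_k$. Rewards have no atoms, so $t_k=t(x_k)$. By \eqref{e:bayes} and \eqref{e:time},
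\begin{equation}\label{e:V}
V_g=\E\sum_{k\le K}m(x_k)-g\E D\le\E\sum_{k\le N}\varphi(x_k)+O(1),
\end{equation}
uniformly over policies. For cutoff policies the two sides differ by $O(1)$. Steps 1--5 show that a cutoff policy maximizes $V_g$ up to $o(N)$.

\emph{Step 1: one inflection point.} For $L\in(a,\Rb)$, let
\[
\Psi_L(x)=(\varphi(x)-\varphi(L))h(x)\quad(a\le x\le L),\qquad\Psi_L(x)=0\quad(x>L).
\]
Put
\[
H=1-\lambda b\Fb,\qquad P=\psi+\frac{gz(L)-m(L)}{\lambda b},\qquad Q=\frac{2H'}H-\frac{f'}f .
\]
On $(a,L)$, the function $\Psi_L$ equals $\lambda P/H$ plus a constant. Differentiating twice,
\[
\Psi_L''=\frac{\lambda H'}{H^2}\,\Theta,\qquad\Theta=\frac1{\lambda b}+\Fb+PQ .
\]
Since $m\ge m(L)$ on $(a,L)$, we have $P>-mH/(\lambda b)$. Also $Q\le2H'/H+r$. So at a point with $P\le0$,
\[
PQ>-\frac{mH}{\lambda b}\Big(\frac{2H'}H+r\Big)=-mr\Big(\frac1{\lambda b}+\Fb\Big),
\]
and therefore $\Theta>0$.

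At a zero of $\Theta$ we thus have $P>0$, $Q<0$ and $-PQ\ge1/(\lambda b)$. Log-concavity gives $Q'\ge2(H'/H)(H'/H-Q)\ge-2QH'/H$, so $PQ'\ge2f$. Hence
\[
\Theta'=-f-\Fb Q+PQ'>0
\]
at every zero. It follows that there is $\hat x\in[a,L]$ such that $\Psi_L$ is strictly concave on $[a,\hat x]$ and strictly convex on $[\hat x,L]$. Its kink at $L$ is convex, so it is convex on $[\hat x,\infty)$. If $f'\le0$ on $(a,\Rb)$, then $Q>0$, so $\Theta>0$ throughout and $\hat x=a$.

\emph{Step 2: the best convex majorant.} For $d\ge0$ let
\[
J_L(d)=2d\,\Psi_L(a+d)+\int_{a+2d}^\infty\Psi_L .
\]
Jensen's inequality gives $J_L\le A[\Psi_L]$. We claim that $J_L$ has a unique maximizer $d=d(L)<L-a$, and that some Lipschitz convex $p\ge\Psi_L$ has area $J_L(d)$. If $\hat x=a$, this holds with $d=0$ and $p=\Psi_L$.

If $\hat x>a$, then $J_L(d)>J_L(0)$ for small $d>0$, while $J_L(d)=0$ for $d\ge L-a$. So there is a maximizer $d\in(0,L-a)$. Let $T$ be the tangent to $\Psi_L$ at $a+d$. The condition $J_L'(d)=0$ says that $T(a+2d)=\Psi_L(a+2d)$. Strict convexity excludes $a+d\ge\hat x$. By Step 1, therefore, $a+2d>\hat x$, and $\Psi_L-T$ is negative on $[a,a+2d)$ except at $a+d$, and positive beyond $a+2d$. Let $p=T$ on $[a,a+2d]$ and $p=\Psi_L$ afterwards. This is a convex majorant with area $J_L(d)$.

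For any maximizer $d'$, the equality $J_L(d')=\int_a^\infty p$ requires that $p=\Psi_L$ beyond $a+2d'$ and that $p$ be affine before it. Thus $d'=d$.

\emph{Step 3: choice of $L$.} By uniqueness, $d(L)$ is continuous. So is
\[
M(L)=2d\,h(a+d)+\int_{a+2d}^{L'}h,\qquad\text{where } d=d(L),\quad L'=\max\{L,a+2d\}.
\]
Clearly $M(L)\to0$ as $L\downarrow a$. For $a<X<L$,
\[
(\varphi(a)-\varphi(L))M(L)\ge J_L(d)=A[\Psi_L]\ge(\varphi(X)-\varphi(L))\,A[h\mathbf 1_{(a,X]}].
\]
By Lemma \ref{l:area}(i), $A[h\mathbf 1_{(a,X]}]\ge A(a)-2\int_a^\infty\min\{h,h(X)\}$. Letting $L\uparrow\Rb$ and then $X\uparrow\Rb$ gives $\liminf_{L\uparrow\Rb}M(L)\ge A(a)>n$. We can therefore fix $L$ with $M(L)=n$. Put
\[
\Phi=n\varphi(L)+J_L(d)=2d\,h(a+d)\varphi(a+d)+\int_{a+2d}^{L'}\varphi h .
\]

\emph{Step 4: upper bound.} Since $\lambda b<1$, all $z_k>0$ and all $x_k>a$. If $x_k<L$, then $z_k\le z(L)$, and
\[
\varphi(x_k)-\varphi(L)=z_k\Psi_L(x_k)\le z_k\,p(x_k+Cz_k/2)+O(C).
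\]
If $x_k\ge L$, the left side is nonpositive, so the same bound holds. Apply \eqref{e:law} to $w\mapsto p(Cw)$ and use \eqref{e:V}. This gives $V_g\le\Phi/C+O(1)$, uniformly over policies and active equilibria.

\emph{Step 5: a cutoff policy attains the bound.} With $B\ge1$, an equilibrium cost for the common message is a fixed point of the increasing map
\begin{equation}\label{e:pool}
x\longmapsto Cc+C(B-1)z(x)/2 .
\end{equation}

First suppose that $a+2d<L$. If $d=0$, take $B=0$. Otherwise take the largest $B\le N$ for which \eqref{e:pool} sends $a+d$ to a value at most $a+d$. Then $CB\to2d\,h(a+d)$, and the common message has an equilibrium cost at most $a+d$. By Lemma \ref{l:soj}, $x_{N-B}\le a+2d+o(1)$, and the earlier positions follow the recursion in \eqref{e:rec}.

Let $G(x)=\int_{a+2d}^xh$. By \eqref{e:step}, $G(x_{N-B-j})\le jC+o(1)$, uniformly in $0\le j<N-B$. Since $(N-B)C\to G(L)$ and $L<\Rb$, these costs stay below $L+o(1)$, and the equilibrium is active. As $\varphi$ is decreasing and continuous,
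\[
C\sum_{k\le N}\varphi(x_k)\ge2d\,h(a+d)\varphi(a+d)+\int_0^{G(L)}\varphi(G^{-1}(y))\,dy-o(1)=\Phi-o(1).
\]

Next suppose that $a+2d\ge L$. Then $n=2d\,h(a+d)$ and $\Phi=n\varphi(a+d)$. The condition $J_L'(d)=0$ says that $y\,h(a+y)(\varphi(a+y)-\varphi(L))$ has derivative zero at $y=d$. Since $\varphi'<0$, the function $y\,h(a+y)$ has a positive derivative there. So $2(d+\varepsilon)h(a+d+\varepsilon)>n$ for every small $\varepsilon>0$. With $B=N$ and $N$ large, \eqref{e:pool} therefore has a fixed point at most $a+d+\varepsilon$. In both cases, a cutoff policy achieves $V_g\ge\Phi/C-o(N)$.

\emph{Step 6: from $V_g$ to welfare.} Clearing one orbit customer takes mean time $b$, during which at most $\lambda b<1$ others join the orbit on average. So the passage from the idle state with $k$ customers in the orbit to the one with $k-1$ takes mean time at most $b/(1-\lambda b)$. For large $N$, each arrival in a working period has expected net benefit between $0$ and $\E R$. Since $\E(K-N)\le\lambda/\xi$, the passage from $K$ to $N$ contributes $O(1)$ to both the benefit and the length of a cycle. The rest of the working period contributes $O(N)$ to each, and does not depend on the policy.

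Thus, if $S_N$ and $T_N$ are the expected benefit and length of a cycle, then $0\le S_N=O(N)$, $T_N\ge N/\lambda$, and
\[
S_N-gT_N=V_g+\kappa_N+O(1),
\]
where $\kappa_N$ does not depend on the policy.

The supremum of welfare is therefore bounded. Consider any subsequence along which it converges, and call the limit $g$. If $g=0$, any active cutoff equilibrium from Step 5 suffices. If $g>0$, choose equilibria with $S_N/T_N\to g$. They have $T_N=O(N)$, and so $S_N-gT_N=o(N)$. By Steps 4 and 5, the cutoff policy for this $g$ has $S_N-gT_N\ge-o(N)$. Its welfare is at least $g-o(1)$.

Finally, if $f$ is nonincreasing on $(a,\Rb)$, Steps 1 and 2 give $d=0$, and hence $B=0$, for every $g$.
\end{proof}

\section{Numerical results}\label{sec:5}

Take $\lambda=1$, $\mu=20$ and $\theta=21$, so that $b=1/10$. The critical quorums do not depend on $\xi$. Table \ref{tab} evaluates them for three reward distributions.

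\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Reward & $n_{ob}$ (shown) & $n_{ao}$ (hidden) & $n^*$ (best policy)\\
\midrule
$R=1$ & 1.000 & 1.818 & 1.818\\
Exponential with mean $1$ & 0.953 & 0.710 & 0.953\\
$\mathbb P(R=1)=0.9,\ \mathbb P(R=10)=0.1$ & 1.818 & 1.980 & 3.193\\
\bottomrule
\end{tabular}
\caption{Critical values of $NC$ when $\lambda=1$ and $b=1/10$.}\label{tab}
\end{table}

1. With a constant reward, hiding the orbit attains $n^*$. Early customers then judge the wait by its average over all positions.

2. With exponential rewards, $h$ is convex and $n^*=n_{ob}=b^{-1}\log(1+\lambda b)$. Hiding lowers the critical quorum, because it loses impatient customers who would have filled the last positions. By Theorem \ref{t:welfare}, full disclosure is also asymptotically optimal for welfare when $n<n^*$ and the orbit is visible during working periods.

3. In the last row, $h$ equals $h_1=10/9$ on $(0,1]$ and $h_2=10/99$ on $(1,10]$. For $a<1$, Jensen's inequality on $(a,2-a)$ and $(2-a,18+a)$ gives
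\[
A(a)\ge2(1-a)h_1+2(8+a)h_2 .
\]
The convex broken line through $(1,h_1)$, $(2-a,2h_2)$ and $(18+a,0)$, continued by zero, attains this bound. Hence $n^*=380/119$, while $n_{ob}=20/11$ and $n_{ao}=200/101$. At $NC=3$ and for large $N$, neither showing nor hiding the orbit admits an active equilibrium, yet a suitable policy has one with $\E D=O(N)$.

\section{Conclusions and further research}\label{sec:6}

For large $N$ and a visible server state, we determined the largest quorum that any disclosure policy can sustain, for every reward distribution of finite mean. Beyond it, the mean vacation period is at least exponential in $N$, whatever the planner says. Withholding information raises the critical quorum by at most a factor of two. In light load, whether it helps at all is decided by the convexity of the demand curve. Under the assumptions of Theorem \ref{t:welfare}, one cutoff asymptotically yields as much welfare as any history-dependent policy.

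Three questions remain open. We have not treated the window around $NC=n^*$, or single vacations whose mean grows with $N$. We have also not covered policies that hide the state of the server, such as the fully unobservable case of \cite{WLZ}. Such policies can pool vacation arrivals with arrivals during working periods, and would require a conservation law for the whole cycle.

\begin{thebibliography}{99}\small
\bibitem{AIM} J. Anunrojwong, K. Iyer and V. Manshadi, Information design for congested social services: optimal need-based persuasion, \emph{Management Sci.} 69 (2023), 3778--3796.
\bibitem{BB} M. Bagnoli and T. Bergstrom, Log-concave probability and its applications, \emph{Econom. Theory} 26 (2005), 445--469.
\bibitem{CT} Y.-K. Che and O. Tercieux, Optimal queue design, arXiv:2307.07746.
\bibitem{DM} P. Dworczak and G. Martini, The simple economics of optimal persuasion, \emph{J. Polit. Econ.} 127 (2019), 1993--2048.
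\bibitem{EK} A. Economou and S. Kanta, Equilibrium customer strategies and social-profit maximization in the single-server constant retrial queue, \emph{Naval Res. Logist.} 58 (2011), 107--122.
\bibitem{EH} N. M. Edelson and D. K. Hildebrand, Congestion tolls for Poisson queuing processes, \emph{Econometrica} 43 (1975), 81--92.
\bibitem{GH1} P. Guo and R. Hassin, Strategic behavior and social optimization in Markovian vacation queues, \emph{Oper. Res.} 59 (2011), 986--997.
\bibitem{GH2} P. Guo and R. Hassin, Strategic behavior and social optimization in Markovian vacation queues: the case of heterogeneous customers, \emph{European J. Oper. Res.} 222 (2012), 278--286.
\bibitem{GL} P. Guo and Q. Li, Strategic behavior and social optimization in partially-observable Markovian vacation queues, \emph{Oper. Res. Lett.} 41 (2013), 277--284.
\bibitem{GZ} P. Guo and P. Zipkin, Analysis and comparison of queues with different levels of delay information, \emph{Management Sci.} 53 (2007), 962--970.
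\bibitem{Hassin} R. Hassin, \emph{Rational Queueing}, CRC Press, 2016.
\bibitem{HH} R. Hassin and M. Haviv, \emph{To Queue or Not to Queue}, Kluwer, 2003.
\bibitem{HA} N. Heydaribeni and A. Anastasopoulos, Joint information and mechanism design for queues with heterogeneous users, arXiv:2109.14673.
\bibitem{K} A. Kolotilin, Optimal information disclosure: a linear programming approach, \emph{Theor. Econ.} 13 (2018), 607--635.
\bibitem{KMZ} A. Kolotilin, T. Mylovanov and A. Zapechelnyuk, Censorship as optimal persuasion, \emph{Theor. Econ.} 17 (2022), 561--585.
\bibitem{LI} D. Lingenbrink and K. Iyer, Optimal signaling mechanisms in unobservable queues, \emph{Oper. Res.} 67 (2019), 1397--1416.
\bibitem{Naor} P. Naor, The regulation of queue size by levying tolls, \emph{Econometrica} 37 (1969), 15--24.
\bibitem{Q} M. Queyranne, Structure of a simple scheduling polyhedron, \emph{Math. Programming} 58 (1993), 263--285.
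\bibitem{WZH} J. Wang, X. Zhang and P. Huang, Strategic behavior and social optimization in a constant retrial queue with the $N$-policy, \emph{European J. Oper. Res.} 256 (2017), 841--849.
\bibitem{WLZ} Z. Wang, L. Liu and Y. Q. Zhao, Equilibrium customer and socially optimal balking strategies in a constant retrial queue with multiple vacations and $N$-policy, \emph{J. Comb. Optim.}, doi:10.1007/s10878-021-00814-1; arXiv:2005.00102.
\end{thebibliography}

\end{document}
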